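# Infinite horizon memoryless control for linear stochastic Volterra equations with completely monotone kernels: the sharp factor 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost in the infinite horizon control of a stochastic Volterra equation when the feedback may use only the present value of the solution. We treat the linear equation on a Hilbert space with discounted running cost $|u|^2+|\gamma|^2$. The leading operator $A$ is self-adjoint and strictly negative, and control and noise enter through the same Hilbert–Schmidt operator $g$. For zero initial history, the feedback
$$\gamma=-\tfrac12\,g^*\big(-A+\sqrt{A^2+gg^*}\,\big)^{-1}u$$
costs at most $5/4$ times the optimum. This holds for every discount rate and every completely monotone kernel whose resolvent of the first kind is locally square integrable, although the feedback depends on neither. A history that is integrable against the kernel adds a term bounded uniformly in the discount rate. The factor $5/4$ cannot be lowered, even by nonlinear, time-dependent memoryless feedbacks designed for the given kernel. For state costs proportional to $u^{2p}$ there is no factor independent of $p$.

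## 1. Introduction

Consider, on a Hilbert space $H$, the controlled equation
$$
\begin{cases}\dfrac{d}{dt}\displaystyle\int_{-\infty}^t a(t-s)u(s)\,ds=Au(t)+g\,[\gamma(t)+\dot W(t)],& t>0,\\[2mm] u(t)=u_0(t),& t\le 0.\end{cases}\tag{1.1}
$$
Here $a$ is completely monotone, $A$ is self-adjoint and strictly negative, $g$ is Hilbert–Schmidt and $W$ is a cylindrical Wiener process. Given $\lambda>0$, the control $\gamma$ is chosen to minimize
$$
\mathbb J(u_0,\gamma)=\mathbb E\int_0^\infty e^{-\lambda t}\big(|u(t)|^2+|\gamma(t)|^2\big)\,dt.\tag{1.2}
$$
We write $V(u_0)$ for the infimum.

Mastrogiacomo [10] studied the semilinear version of (1.1) on an infinite horizon, with bounded running cost and bounded control action. Her optimal feedback is a function of a lifted state. To evaluate it, the controller must know the kernel and must carry the averages $\int_{-\infty}^te^{-\kappa(t-s)}u(s)\,ds$ for all $\kappa$ in the support of its Bernstein measure. It is natural to ask what all this information is worth. How well can a controller do if it sees only $u(t)$ and does not know $a$?

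We answer this question for the quadratic problem (1.1)–(1.2). This problem lies outside the boundedness assumptions of [10], but it has the same structural feature that the control enters with the noise. Put
$$
\Pi=\big(-A+\sqrt{A^2+gg^*}\,\big)^{-1},\qquad \gamma^\circ(t)=-\tfrac12\,g^*\Pi u(t).\tag{1.3}
$$
The operator $\Pi$ solves the Riccati equation of the undiscounted problem without memory, $u'=Au+g\gamma$. Thus (1.3) applies one half of the gain that would be optimal if there were no memory.

Theorem 7.1 states that, for $u_0=0$ and under Hypothesis 2.1 below, this feedback satisfies
$$
\mathbb E\int_0^\infty e^{-\lambda t}|u|^2dt\le V(0),\qquad \mathbb E\int_0^\infty e^{-\lambda t}|\gamma^\circ|^2dt\le \tfrac14V(0).
$$
Complete knowledge of the kernel and of the trajectory therefore saves at most one fifth of the cost. For a history satisfying Hypothesis 2.2, the same bounds hold up to an additive constant independent of $\lambda$.

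Theorem 8.2 shows that the result is sharp already in dimension one, for kernels satisfying all the kernel assumptions of [10].

- No constant below $5/4$ is valid, even for Borel feedbacks $\Gamma(t,u(t))$ chosen with knowledge of $a$ and $\lambda$.
- No positive multiplier other than $1/2$ achieves $5/4$. The full Riccati gain can lose a factor arbitrarily close to $2$.
- With a suitable multiple of $u^{2p}$ in place of $u^2$, the loss can be at least $p^{1/3}/36$. Convexity of the cost is therefore not enough for a universal bound.

Finite horizon counterparts of [10] are in [3, 4], and a dynamic programming treatment was given recently by Bolli and de Feo [2]. In the linear-quadratic case, Abi Jaber, Miller and Pham [1] characterize the optimal feedback by infinite dimensional Riccati equations and prove convergence of finite dimensional approximations. These works use the lifted state or kernel-dependent approximations of it.

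Optimization over static feedbacks goes back to Levine and Athans [9]. The closest results we know are those of Pates, Bergeling and Rantzer [11], who show that explicit static gains are optimal for certain $H^\infty$ type criteria when the impulse response is completely monotone. Gözel [6] analyzes in closed form a sampled linear-quadratic problem whose memory is carried by one hidden coordinate. We know of no earlier bound on the cost of discarding the memory in (1.1)–(1.2) that is uniform in the kernel.

The main difficulty is that $A$ and $gg^*$ need not commute, so the problem does not split into scalar ones. We bound $V$ from below by the integral of a log-determinant, using a classical argument of Bode type [14]. We then compare the two parts of the cost of (1.3) with this integral, up to holomorphic terms whose integrals vanish.

The state cost is handled through Kalman's return difference identity [7]. The multiplier $1/2$ is the lower end of the classical gain margin [12]. For the control cost we use complete monotonicity to obtain a symmetric realization, as in Willems [16]. We then use the principle, familiar from nonreversible sampling [5], that a skew-symmetric drift can only reduce an asymptotic variance. Sharpness against nonlinear feedbacks comes from an entropy argument.

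Section 2 contains the assumptions and Section 3 the analytical tools. In Section 4 we solve the closed loop equation and bound the value from below. Sections 5 and 6 estimate the state cost and the control cost in finite dimension. The feedback is synthesized in Section 7, and Section 8 proves that the constant is optimal.

## 2. Notations and main assumptions

The spaces $H$ and $\Xi$ are real separable Hilbert spaces, complexified when needed. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A hat denotes the Laplace transform and $*$ denotes convolution on $[0,\infty)$. For a complex number $z$ we always put $x=\operatorname{Re}z$. For a self-adjoint matrix $C$ we put $|z+C|^2=(\bar z+C)(z+C)$.

**Hypothesis 2.1.**

1. The kernel $a$ is completely monotone, locally integrable and nonzero, and $\phi(s)=s\hat a(s)$ satisfies $\int_1^\infty\phi(s)^{-2}ds<\infty$.
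2. The operator $A$ is self-adjoint, and $A\le-\omega I$ for some $\omega>0$.
3. The operator $g:\Xi\to H$ is Hilbert–Schmidt.

The kernels in [10] satisfy $\alpha(a)>1/2$, where
$$\alpha(a)=\sup\Big\{\rho:\int_1^\infty s^{\rho-1}\phi(s)^{-1}ds<\infty\Big\}.$$
Since $\phi$ is increasing, this gives $\phi(s)\ge cs^\rho$ on $[1,\infty)$ for some $\rho>1/2$, and hence the integrability condition in 1. We do not need the exponential decay of $a$ assumed in [10].

**Hypothesis 2.2.** The history $u_0$ is measurable and $|u_0|_a:=\int_{-\infty}^0a(-s)|u_0(s)|\,ds<\infty$.

**Definition 2.3.** An *admissible control* consists of a filtered probability space, a cylindrical Wiener process $W$ on $\Xi$ for that filtration, and a progressively measurable $\Xi$-valued process $\gamma$ with $\mathbb E\int_0^\infty e^{-\lambda t}|\gamma|^2dt<\infty$. It is *memoryless* if $\gamma(t)=\Gamma(t,u(t))$, $dt\otimes\mathbb P$-a.e., for some Borel function $\Gamma$.

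The value $V(u_0)$ is the infimum of (1.2) over all admissible controls. The infimum over memoryless ones is denoted by $V_{\rm ml}(u_0)$.

## 3. The analytical setting

We use two standard facts [13, Chapters 6 and 7]. A nonzero function $f$ is a complete Bernstein function if and only if $f(s)/s$ is a Stieltjes function, and this holds if and only if $1/f$ is a Stieltjes function.

By Bernstein's theorem, $\phi(s)=\int\frac{s}{s+\kappa}\nu(d\kappa)$ for a positive measure $\nu$. Hence $\phi$ is a complete Bernstein function. It is unbounded by Hypothesis 2.1, so for a positive measure $\rho$ on $[0,\infty)$,
$$
\frac1{\phi(s)}=\int\frac{\rho(d\kappa)}{s+\kappa}=\hat k(s),\qquad k(t)=\int e^{-\kappa t}\rho(d\kappa).\tag{3.1}
$$
The function $k$ is the resolvent of the first kind of $a$. The two representations give, for $\operatorname{Re}s>0$,
$$
\operatorname{Re}\phi(s)\ge\phi(\operatorname{Re}s)>0,\qquad|\phi(s)|\ge\phi(|s|)/\sqrt2.\tag{3.2}
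$$
It follows that $1/\phi(\cdot+\lambda/2)$ belongs to the Hardy space $H^2$ of the right half-plane, that is, $e^{-\lambda t/2}k\in L^2(0,\infty)$. By Plancherel's theorem and $|\hat k(s+iy)|\ge\operatorname{Re}\hat k(s+iy)$, together with (3.1), the integrability condition in Hypothesis 2.1 is equivalent to $k\in L^2(0,1)$.

For a function $F$ on the right half-plane, set
$$
\mathfrak m[F]=\frac1{2\pi}\int_{\mathbb R}F\big(\phi(\lambda/2+iy)\big)\,dy .
$$
This integral converges absolutely if $F$ is continuous and $|F(z)|\le C|z|^{-2}$.

**Lemma 3.1.** *If $F$ is holomorphic for $x>0$ and $|F(z)|\le C|z|^{-2}$, then $\mathfrak m[F]=0$.*

*Proof.* The function $F(\phi(\cdot+\lambda/2))$ belongs to $H^1$ of the half-plane, and such functions have zero boundary integral. ∎

We now introduce the operators
$$
B=-A,\quad N=gg^*,\quad\Omega=(B^2+N)^{1/2},\quad\Delta=\Omega-B,\quad S=\Omega+B,
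$$
$$
\Pi=S^{-1},\qquad B_c=B+\tfrac12N\Pi.
$$

**Lemma 3.2.** *The operator $\Delta$ is bounded and nonnegative, and $\|\Pi\|\le1/(2\omega)$. For $v\in D(B)$,*
$$
2\operatorname{Re}\langle\Pi v,Bv\rangle+|g^*\Pi v|^2=|v|^2.\tag{3.3}
$$
*There is a constant $c$, depending only on $\omega$ and an upper bound for $\|g\|$, such that*
$$
\|(z+B)^{-1}\|+\|(z+B_c)^{-1}\|\le\frac{c}{1+|z|},\qquad x\ge0.\tag{3.4}
$$
*If $B_n\ge\omega I$ are self-adjoint, $\|B_n-B\|\to0$ and $\|g_n-g\|\to0$, then the corresponding operators satisfy $\|\Pi_n-\Pi\|\to0$.*

*Proof.* The integral formula for the square root gives, on the common core $D(B^2)$,
$$
\Delta=\frac2\pi\int_0^\infty t^2\big[(t^2+B^2)^{-1}-(t^2+B^2+N)^{-1}\big]dt.
$$
The integrand is nonnegative and has norm at most $\|N\|t^2(t^2+\omega^2)^{-2}$. It is norm continuous under the stated perturbations. Since $S=2B+\Delta$, the first and last assertions follow.

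For $e\in D(B)$ we have $|\Omega e|^2=|Be|^2+|g^*e|^2$, and therefore
$$|Se|^2=2\operatorname{Re}\langle Be,Se\rangle+|g^*e|^2.$$
Taking $e=\Pi v$ gives (3.3).

Identity (3.3) says that $2\operatorname{Re}\langle\Pi v,B_cv\rangle=|v|^2$. Hence $|v|\le2\|\Pi\|\,|(z+B_c)v|$ for $x\ge0$. Moreover,
$$|z||v|\le|(z+B)v|\le|(z+B_c)v|+\tfrac12\|N\Pi\||v|.$$
The operator $z+B_c$ is invertible for large $|z|$, and by these estimates it remains invertible throughout the closed half-plane. This proves (3.4). ∎

The following matrix inequality will be used twice.

**Lemma 3.3.** *Let $0<P_0\le P_1$ and $Y>0$ be Hermitian matrices. Suppose that*
$$\langle Yv,v\rangle^2\le\langle P_0v,v\rangle\langle P_1v,v\rangle$$
*for every eigenvector $v$ of $P_1^{-1}P_0$. Then*
$$\log\det P_1-\log\det P_0\le\operatorname{tr}\big[(P_1-P_0)Y^{-1}\big].$$

*Proof.* The statement is invariant under simultaneous congruence. We may thus assume $P_1=I$ and $P_0=\operatorname{diag}(p_j)$ with $0<p_j\le1$. Then $(Y^{-1})_{jj}\ge1/Y_{jj}\ge p_j^{-1/2}$. It remains to sum the inequalities $-\log p_j\le(1-p_j)p_j^{-1/2}$. ∎

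## 4. The controlled stochastic Volterra equation

For $x\ge0$, define
$$
R(z)=(z+B)^{-1}g,\qquad T(z)=(z+B_c)^{-1}g,\qquad X(z)=g^*\Pi T(z),
$$
$$
M(z)=R(z)^*R(z),\qquad \mathcal D=\mathfrak m\big[\log\det(I+M)\big].
$$
The determinant is a Fredholm determinant. Since $0\le\log\det(I+M)\le\|R\|_2^2$, the number $\mathcal D$ is finite.

The history acts in (1.1) as the forcing
$$h(t)=-\int_{-\infty}^0a'(t-s)u_0(s)\,ds,\qquad\|h\|_{L^1}\le|u_0|_a.$$
By (3.2), (3.4) and the Paley–Wiener theorem, there are square integrable functions $G,G_c,U,U_c$ on $(0,\infty)$ whose Laplace transforms are, respectively,
$$R(\phi),\qquad T(\phi),\qquad(\phi+B)^{-1}\hat h,\qquad(\phi+B_c)^{-1}\hat h.$$
The first two take Hilbert–Schmidt values. Also $\|U_c\|_{L^2}\le C|u_0|_a$, where $C$ depends only on $a$, $\omega$ and $\|g\|$.

By the solution of (1.1) we mean, as usual, the mild solution
$$
u=U+G*\gamma+G*dW.\tag{4.1}
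$$

**Proposition 4.1.** *The closed loop equation for (1.3) has the unique solution $u=U_c+G_c*dW$. The control $\gamma^\circ$ is admissible, and*
$$
\mathbb E\int_0^\infty e^{-\lambda t}|u|^2dt=\frac1\lambda\mathfrak m\big[\|T\|_2^2\big]+\int_0^\infty e^{-\lambda t}|U_c|^2dt,
$$
$$
\mathbb E\int_0^\infty e^{-\lambda t}|\gamma^\circ|^2dt=\frac1{4\lambda}\mathfrak m\big[\|X\|_2^2\big]+\frac14\int_0^\infty e^{-\lambda t}|g^*\Pi U_c|^2dt.
$$

*Proof.* We have $(I+\frac12Rg^*\Pi)(z+B_c)^{-1}=(z+B)^{-1}$. Together with the stochastic Fubini theorem, this shows that the stated process solves (4.1) with $\gamma=\gamma^\circ$. The solution is unique because the equation is a linear Volterra equation with locally integrable kernel. The two formulas follow from the Itô isometry and Plancherel's theorem. ∎

**Proposition 4.2.** *For every history satisfying Hypothesis 2.2, $V(u_0)\ge\mathcal D/\lambda$.*

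*Proof.* Fix an admissible control. Project $\gamma(t)$ and $u(t)$ orthogonally onto the space of Wiener integrals with deterministic integrands. By adaptedness, the projection of $\gamma(t)$ has the form $\int_0^t\Theta(t,s)\,dW(s)$, with $\Theta$ Hilbert–Schmidt valued. By (4.1), the projection of $u(t)$ has integrand
$$G(t-s)+\int_s^tG(t-r)\Theta(r,s)\,dr.$$
Projections do not increase norms. Therefore
$$
\mathbb J(u_0,\gamma)\ge\int_0^\infty e^{-\lambda s}\,\mathcal E\big(\Theta(s+\cdot,s)\big)\,ds,
$$
where
$$
\mathcal E(\theta)=\int_0^\infty e^{-\lambda t}\big(\|G+G*\theta\|_2^2+\|\theta\|_2^2\big)dt.
$$
It suffices to show that $\mathcal E(\theta)\ge\mathcal D$. The functional $\mathcal E$ is continuous on $L^2(e^{-\lambda t}dt)$. We may therefore take $\theta$ smooth, compactly supported in $(0,\infty)$, and with finitely many nonzero matrix entries.

Put $F=I+\hat\theta$. On the line $\operatorname{Re}s=\lambda/2$, with $R$ and $M$ evaluated at $\phi(s)$,
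$$
\begin{aligned}
\|RF\|_2^2+\|\hat\theta\|_2^2&=\operatorname{tr}\big(F^*(I+M)F-I\big)-2\operatorname{Re}\operatorname{tr}\hat\theta\\
&\ge\log\det(I+M)+2\log|\det F|-2\operatorname{Re}\operatorname{tr}\hat\theta.
\end{aligned}
$$
The entire function $\hat\theta$ is $O(|s|^{-2})$ for $\operatorname{Re}s\ge\lambda/2$. Hence its trace has zero integral over the line. The Poisson–Jensen inequality for the bounded holomorphic function $\det F$ gives
$$
\pi\sigma\log|\det F(\lambda/2+\sigma)|\le\int_{\mathbb R}\frac{\sigma^2}{\sigma^2+y^2}\log|\det F(\lambda/2+iy)|\,dy.
$$
Letting $\sigma\to\infty$ shows that $\log|\det F|$ has nonnegative integral over the line. Plancherel's theorem now yields $\mathcal E(\theta)\ge\mathcal D$. ∎

## 5. The cost of the state

In this section and the next, $H$ and $\Xi$ are finite dimensional. Identity (3.3) then reads
$$
B\Pi+\Pi B+\Pi N\Pi=I,\qquad\text{equivalently}\qquad SB+BS+N=S^2.\tag{5.1}
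$$

**Proposition 5.1.** $\mathfrak m[\|T\|_2^2]\le\mathcal D$.

*Proof.* Fix $z$ with $x\ge0$, and put
$$L=g^*\Pi R,\qquad E=2xR^*\Pi R\ge0.$$
Use $g=(z+B)R$ and (5.1) to compute $L+L^*$. This gives the return difference identity
$$
(I+L)^*(I+L)=I+M+E.\tag{5.2}
$$
The matrix $I+L/2$ is invertible, since its determinant is $\det(z+B_c)/\det(z+B)$. We have $T=R(I+L/2)^{-1}$ and $X=L(I+L/2)^{-1}$. With $Y=(I+L/2)^*(I+L/2)$, it follows that
$$
\|T\|_2^2=\operatorname{tr}(MY^{-1}),\qquad2\operatorname{Re}\operatorname{tr}X=\operatorname{tr}\big((M+E)Y^{-1}\big).\tag{5.3}
$$

We check the hypothesis of Lemma 3.3 for $P_0=I+M$ and $P_1=I+M+E$. Let $|\xi|=1$, and set
$$v=R\xi,\qquad r=|v|,\qquad t=|(I+L)\xi|\ge1.$$
Since $zv=g\xi-Bv$, for every vector $e$ we have
$$
|\langle zv,e\rangle|\le\sqrt{1+r^2}\,\sqrt{|g^*e|^2+|Be|^2}=\sqrt{1+r^2}\,|\Omega e|.
$$
Thus $|z|\,|\Omega^{-1}v|\le\sqrt{1+r^2}$. As $\Pi\le\Omega^{-1}$, we obtain $\langle E\xi,\xi\rangle\le2r\sqrt{1+r^2}$.

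Now (5.2) gives $t\le\sqrt{1+r^2}+r$, and hence $t+t^{-1}\le2\sqrt{1+r^2}$. Therefore
$$
\langle Y\xi,\xi\rangle\le\frac{(1+t)^2}4=\frac t4\big(t+t^{-1}+2\big)\le t\sqrt{1+r^2}=\sqrt{\langle P_0\xi,\xi\rangle\langle P_1\xi,\xi\rangle}.
$$
Lemma 3.3 and (5.3) yield
$$
\|T\|_2^2\le\log\det(I+M)+2\operatorname{Re}F_1,\qquad F_1=\operatorname{tr}X-\log\det(I+L).
$$
By (5.2), $|\det(I+L)|\ge1$ on the closed half-plane. The logarithm thus has a holomorphic branch that vanishes at infinity. Since $L=O(|z|^{-1})$, the function $F_1$ is bounded and $O(|z|^{-2})$. Lemma 3.1 completes the proof. ∎

## 6. The cost of the control

Put $D=S/2$ and $b=S^{-1/2}g$. We have
$$X(z)=g^*\big(zS+BS+N/2\big)^{-1}g.$$
By (5.1), the symmetric part of $BS+N/2$ is $S^2/2$. Consequently,
$$
X(z)=b^*(z+D+J)^{-1}b\tag{6.1}
$$
for a real skew-symmetric matrix $J$. We estimate this function in three steps.

**Lemma 6.1.** $\mathfrak m\big[\|b^*(z+D+J)^{-1}b\|_2^2\big]\le\mathfrak m\big[\|b^*(z+D)^{-1}b\|_2^2\big]$.

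*Proof.* Let $\psi=1/\phi(\cdot+\lambda/2)$. For $C=D$ or $C=D+J$,
$$b^*(\psi^{-1}+C)^{-1}b=\psi\, b^*(I+\psi C)^{-1}b.$$
As a function of the complex number $\psi$, the right side vanishes at $0$. It is Lipschitz on $\operatorname{Re}\psi\ge0$, because $(I+\psi C)^{-1}$ is bounded there.

By (3.1) and dominated convergence, $e^{-\lambda t/2}k(t)$ is an $L^2$ limit of finite sums $\sum c_j^2e^{-\kappa_jt}$ with $\kappa_j>0$. It is therefore enough to prove the inequality with $\psi(s)=\sum c_j^2/(s+\kappa_j)$.

For this function,
$$
\psi(s)\,b^*(I+\psi(s)C)^{-1}b=\mathsf b^*(s+\mathsf C)^{-1}\mathsf b,
$$
where
$$
\mathsf b=c\otimes b,\qquad\mathsf C=\operatorname{diag}(\kappa_j)\otimes I+cc^*\otimes C.
$$
Put $\mathsf N=\mathsf b\mathsf b^*$, and let $\mathcal A_CZ=\mathsf CZ+Z\mathsf C^*$ act on real matrices with the trace inner product. Plancherel's theorem gives
$$
\frac1{2\pi}\int_{\mathbb R}\|\mathsf b^*(iy+\mathsf C)^{-1}\mathsf b\|_2^2\,dy=\int_0^\infty\operatorname{tr}\big(\mathsf Ne^{-t\mathsf C}\mathsf Ne^{-t\mathsf C^*}\big)dt=\langle\mathsf N,\mathcal A_C^{-1}\mathsf N\rangle.
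$$
The symmetric part of $\mathcal A_{D+J}$ is the positive definite operator $\mathcal A_D$. For $Z=\mathcal A_{D+J}^{-1}\mathsf N$ we thus have $\langle\mathsf N,Z\rangle=\langle\mathcal A_DZ,Z\rangle$. By the Cauchy–Schwarz inequality,
$$\langle\mathsf N,Z\rangle^2\le\langle\mathsf N,\mathcal A_D^{-1}\mathsf N\rangle\,\langle\mathcal A_DZ,Z\rangle.$$
Hence $\langle\mathsf N,Z\rangle\le\langle\mathsf N,\mathcal A_D^{-1}\mathsf N\rangle$, as required. ∎

**Lemma 6.2.** $\mathfrak m\big[\|b^*(z+D)^{-1}b\|_2^2\big]\le\mathfrak m\big[\|(z+D)^{-1}g\|_2^2\big]$.

*Proof.* For $p,q>0$, put $\zeta_p=(z+p)^{-1}$ and $\zeta_q=(z+q)^{-1}$. Clearing denominators verifies the identity
$$
2p^2|\zeta_p|^2+2q^2|\zeta_q|^2-(p+q)^2\operatorname{Re}(\zeta_p\bar\zeta_q)=(p-q)^2\big(2x^2|\zeta_p\zeta_q|^2-\operatorname{Re}(\zeta_p\zeta_q)\big).
$$
Work in an orthonormal eigenbasis of $D$, with eigenvalues $d_i$, and set $\Lambda_{ij}=\mathfrak m[\operatorname{Re}(\zeta_{d_i}\bar\zeta_{d_j})]$. Lemma 3.1 applies to $\zeta_p\zeta_q$, so the identity gives
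$$(d_i+d_j)^2\Lambda_{ij}\le2d_i^2\Lambda_{ii}+2d_j^2\Lambda_{jj}.$$

Next, $N=\Omega^2-B^2=D\Delta+\Delta D$. Thus $N_{ij}=(d_i+d_j)\Delta_{ij}$ and $(bb^*)_{ij}=N_{ij}/(2\sqrt{d_id_j})$. The left side of the assertion equals
$$
\sum_{i,j}\Delta_{ij}^2\frac{(d_i+d_j)^2}{4d_id_j}\Lambda_{ij}\le\sum_id_i\Lambda_{ii}\,(\Delta D^{-1}\Delta)_{ii}.
$$
Since $0\le\Delta\le S=2D$, we have $\Delta D^{-1}\Delta\le2\Delta$. The last sum is therefore at most $\sum_iN_{ii}\Lambda_{ii}$, which is the right side of the assertion. ∎

**Lemma 6.3.** $\mathfrak m\big[\|(z+D)^{-1}g\|_2^2\big]\le\mathcal D$.

*Proof.* Fix $z$ with $x>0$. We apply Lemma 3.3 to
$$
P_0=|z+B|^2+N,\qquad P_1=|z+\Omega|^2=P_0+2x\Delta,\qquad Y=|z+D|^2.
$$
These matrices are real. Let $v$ be a real unit eigenvector of $P_1^{-1}P_0$, so that $\Delta v=cP_1v$ for some $c\ge0$. Put $p_i=\langle P_iv,v\rangle$.

Since $D=\Omega-\Delta/2$,
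$$
\frac{p_0+p_1}2-\langle Yv,v\rangle=|\Omega v|^2-|Dv|^2=\langle\Omega v,\Delta v\rangle-\tfrac14|\Delta v|^2\ge\tfrac12\langle\Omega v,\Delta v\rangle.
$$
The inequality holds because $2\langle\Omega v,\Delta v\rangle-|\Delta v|^2=\langle Nv,v\rangle\ge0$.

The matrix $P_1=|z|^2+2x\Omega+\Omega^2$ is an increasing function of $\Omega$. Chebyshev's association inequality, applied to the spectral measure of $\Omega$ at $v$, gives
$$
\langle\Omega v,\Delta v\rangle=c\langle\Omega P_1v,v\rangle\ge c\langle\Omega v,v\rangle\langle P_1v,v\rangle=\langle\Omega v,v\rangle\langle\Delta v,v\rangle\ge\langle\Delta v,v\rangle^2.
$$
Since $p_0,p_1\ge x^2$, we also have
$$
0\le\sqrt{p_1}-\sqrt{p_0}=\frac{2x\langle\Delta v,v\rangle}{\sqrt{p_1}+\sqrt{p_0}}\le\langle\Delta v,v\rangle.
$$
Combining the last three displays,
$$\langle Yv,v\rangle\le\tfrac12(p_0+p_1)-\tfrac12(\sqrt{p_1}-\sqrt{p_0})^2=\sqrt{p_0p_1}.$$
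Lemma 3.3 therefore yields $\log\det P_1-\log\det P_0\le2x\operatorname{tr}(\Delta Y^{-1})$.

Now $\det P_0=|\det(z+B)|^2\det(I+M)$. From $N=D\Delta+\Delta D$ we also get
$$2\operatorname{Re}\operatorname{tr}\big(\Delta(z+D)^{-1}\big)=2x\operatorname{tr}(\Delta Y^{-1})+\operatorname{tr}(NY^{-1}).$$
Hence
$$
\|(z+D)^{-1}g\|_2^2=\operatorname{tr}(NY^{-1})\le\log\det(I+M)+2\operatorname{Re}F_2,
$$
where
$$
F_2(z)=\operatorname{tr}\big[\Delta(z+D)^{-1}-\log(z+\Omega)+\log(z+B)\big].
$$
This function is bounded and holomorphic for $x>0$. Its terms of order $1/z$ at infinity cancel, since $\Delta=\Omega-B$. Lemma 3.1 concludes the proof. ∎

Formula (6.1) and the three lemmas give the following.

**Proposition 6.4.** $\mathfrak m[\|X\|_2^2]\le\mathcal D$.

## 7. Synthesis of the memoryless control

We return to general Hilbert spaces.

**Theorem 7.1.** *Assume Hypotheses 2.1 and 2.2, and let $\lambda>0$. The feedback (1.3) is admissible, and its trajectory satisfies*
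$$
\mathbb E\int_0^\infty e^{-\lambda t}|u|^2dt\le V(u_0)+C|u_0|_a^2,
$$
$$
\mathbb E\int_0^\infty e^{-\lambda t}|\gamma^\circ|^2dt\le\tfrac14V(u_0)+C|u_0|_a^2,
$$
*where $C$ depends only on $a$, $\omega$ and $\|g\|$. In particular,*
$$\mathbb J(0,\gamma^\circ)\le\tfrac54\,V(0).$$
*If $g\ne0$, then $\limsup_{\lambda\downarrow0}\mathbb J(u_0,\gamma^\circ)/V(u_0)\le5/4$ for every history satisfying Hypothesis 2.2.*

*Proof.* We first extend Propositions 5.1 and 6.4 to infinite dimension. Define $B_n=\lceil nB\rceil/n$ by functional calculus. Then $0\le B_n-B\le1/n$, and $B_n$ has an orthonormal basis of eigenvectors. Let $g_n$ be the composition of $g$ with the orthogonal projection onto the span $H_n$ of finitely many of these eigenvectors, chosen so that $\|g_n-g\|_2\le1/n$.

The space $H_n$ reduces $B_n$ and $g_ng_n^*$, and hence also $\Pi_n$. The two propositions thus apply to $(B_n,g_n)$, restricted to $H_n$ and to the range of $g_n^*$.

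By Lemma 3.2 and the resolvent identity, $R_n(z)$, $T_n(z)$ and $X_n(z)$ converge in Hilbert–Schmidt norm to $R(z)$, $T(z)$ and $X(z)$. Their norms are bounded by a common multiple of $(1+|z|)^{-1}$. The Fredholm determinant is continuous in trace norm. Dominated convergence now gives
$$\mathfrak m[\|T\|_2^2]\le\mathcal D,\qquad\mathfrak m[\|X\|_2^2]\le\mathcal D.$$

The two estimates of the theorem follow from Propositions 4.1 and 4.2 and the bound on $\|U_c\|_{L^2}$.

Finally, suppose $g\ne0$. Then $\log\det(I+M)$ is continuous and strictly positive on the closed half-plane. The values $\phi(\lambda/2+iy)$ stay bounded for $0<\lambda\le1$ and $1\le y\le2$. Hence $\mathcal D$ is bounded away from zero as $\lambda\downarrow0$, so $V(u_0)\to\infty$. This proves the last assertion. ∎

## 8. Optimality of the constant

In this section $H=\Xi=\mathbb R$, $g=1$, $u_0=0$ and $A=-\mu$ with $\mu>0$. Thus $\Pi=\sqrt{1+\mu^2}-\mu$ and $\Pi^2+2\mu\Pi=1$. We omit the argument $u_0$ from $V$ and $V_{\rm ml}$.

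Fix $\beta\in(1/2,1)$. Let $\mathcal K_\beta$ be the class of locally integrable kernels such that $a(0+)=\infty$, $\alpha(a)=\beta$, and $e^{\sigma t}a(t)$ is completely monotone for some $\sigma>0$. These kernels satisfy all the kernel assumptions of [10].

We construct kernels for which $u$ is a slow diffusion masked by a fast noise of prescribed variance $w>0$. Let
$$\chi(t)=c\,t^{\beta-1}e^{-t},\qquad\int_0^\infty\chi^2dt=w,\qquad\chi_n(t)=\sqrt n\,\chi(nt).$$
Then $\|\chi_n\|_{L^2}^2=w$ and $\|\chi_n\|_{L^1}=O(n^{-1/2})$. Define $a_n$ by
$$
\hat a_n(s)=\frac1{1+s\hat\chi_n(s)},\qquad\hat\chi_n(s)=c_n(s+n)^{-\beta}.
$$
The denominator is an unbounded complete Bernstein function, so $a_n$ is completely monotone and locally integrable. Since $s\hat a_n(s)\sim s^\beta/c_n$ at infinity, $a_n(0+)=\infty$ and $\alpha(a_n)=\beta$. Since $\hat a_n$ is holomorphic near $0$, its Bernstein measure vanishes near $0$. Thus $a_n\in\mathcal K_\beta$.

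For this kernel $k=1+\chi_n$, and (4.1) becomes
$$
u=m+\eta,\qquad m(t)=\int_0^tb\,ds+W(t),\qquad\eta=\chi_n*dm,\qquad b=\gamma-\mu u.\tag{8.1}
$$
Write $\bar{\mathbb E}F=\lambda\int_0^\infty e^{-\lambda t}\,\mathbb EF(t)\,dt$. We regard this as an expectation in which $t$ is an independent exponential time. In this section $\|F\|_p=(\bar{\mathbb E}|F|^p)^{1/p}$. The letters $Z,Z_1,Z_2$ denote standard normal variables independent of the system and of $t$.

**Proposition 8.1.** *Let $\lambda_n\to0$. For each $n$, take a memoryless control for $(a_n,\lambda_n)$, and suppose that $\bar{\mathbb E}(u^2+\gamma^2)$ is bounded. Then $\bar{\mathbb E}m^2$ is bounded and*
$$
d_{\rm TV}\big((t,m,\eta),\,(t,m,\sqrt wZ)\big)\to0.\tag{8.2}
$$
*Along any subsequence on which $\bar{\mathbb E}m^2\to P$, we have $P>0$ and*
$$
\bar{\mathbb E}u^2\to P+w,\qquad\liminf\bar{\mathbb E}\gamma^2\ge(P+w)\Big(\frac1{2P}-\mu\Big)_+^2.\tag{8.3}
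$$

*Proof.* **First step: the fast noise decouples.** Put $\delta=n^{-1/2}$. Let $\chi^\circ$ equal $\chi_n$ minus its average over $(0,\delta)$ on that interval, and zero elsewhere. Then
$$\|\chi_n-\chi^\circ\|_{L^2}\to0,\qquad\|\chi^\circ\|_{L^1}\to0,\qquad w_n:=\|\chi^\circ\|_{L^2}^2\to w.$$
Set $\eta^\circ=\chi^\circ*dm$ and $\zeta=\chi^\circ*dW$. Since $\|b\|_2$ is bounded, Young's inequality and the Itô isometry give
$$\|\eta-\eta^\circ\|_2+\|\eta-\zeta\|_2\to0.$$
In particular, $\|m\|_2$ is bounded.

For $t\ge\delta$, the variable $\zeta(t)$ has law $N(0,w_n)$ and is independent of $m(t-\delta)$. The times $t<\delta$ have vanishing weight, and $\|m(t)-m((t-\delta)_+)\|_2\to0$. Therefore
$$
\bar{\mathbb E}\eta^2\to w,\qquad\bar{\mathbb E}[m\eta]\to0,\qquad\|\zeta\|_4\le C.\tag{8.4}
$$

For $t\ge\delta$, let $Q_t$ be the law of the path that follows $m$ until time $t-\delta$ and is then continued by an independent Brownian motion until time $t$. We use the standard entropy bound: the law of a Brownian motion with adapted drift $b$ has entropy at most $\frac12\mathbb E\int b^2$ relative to Wiener measure [8, Proposition 1]. Apply it conditionally on the path up to $t-\delta$. By Pinsker's inequality, the law of $m$ on $[0,t]$ is within
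$$\varepsilon_t=\tfrac12\Big(\mathbb E\int_{t-\delta}^tb^2ds\Big)^{1/2}$$
of $Q_t$ in total variation. The mean of $\varepsilon_t^2$ is at most $\delta\|b\|_2^2/4$.

The pair $(m(t),\eta(t)-\eta^\circ(t))$ depends only on the path up to $t-\delta$ and on $m(t)-m(t-\delta)$. Since $\int\chi^\circ=0$, under $Q_t$ the variable $\eta^\circ(t)$ is independent of this pair and has law $N(0,w_n)$. Thus, for the true law, replacing $\eta^\circ(t)$ by $\sqrt{w_n}Z$ in the triple $(m,\eta-\eta^\circ,\eta^\circ)$ costs at most $2\varepsilon_t$ in total variation.

Removing the shift $\eta-\eta^\circ$ from this Gaussian variable costs at most $\mathbb E|\eta(t)-\eta^\circ(t)|/\sqrt{w_n}$. Averaging over $t$, and using $w_n\to w$, proves (8.2). This step did not use memorylessness.

We shall apply (8.2) to functions that may depend on $n$ and have bounded second moments under both laws. By the Cauchy–Schwarz inequality, their two expectations then differ by $o(1)$.

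**Second step: the feedback must react to the fast noise.** Put $K=-\bar{\mathbb E}[b\eta]/w$, which is bounded. We claim that
$$
P>0,\qquad\liminf K\ge\frac1{2P}.\tag{8.5}
$$

Fix $0<\tau<\min(1,w)$. Let $Y=m+\sqrt\tau Z_1$, let $q_t$ be the density of $Y(t)$, and let $\sigma_t=q_t'/q_t$. Since $\sigma_t(Y)=-\tau^{-1/2}\mathbb E[Z_1\mid Y(t)]$, we have $\|\sigma(Y)\|_4\le C\tau^{-1/2}$.

The entropy $\mathcal H(t)=-\int q_t\log q_t$ satisfies de Bruijn's identity [15] with a drift term:
$$
\mathcal H'(t)=\tfrac12\mathbb E\,\sigma_t(Y)^2-\mathbb E\big[b(t)\sigma_t(Y)\big]\quad\text{for a.e. }t.\tag{8.6}
$$
To justify it, let $\varphi_\tau$ be the $N(0,\tau)$ density. Itô's formula gives
$$\partial_tq=\tfrac12q''-j',\qquad j_t(y)=\mathbb E[b(t)\varphi_\tau(y-m(t))].$$
Differentiate $\int[(q+\epsilon)\log(q+\epsilon)-\epsilon\log\epsilon]\,dy$ in time, integrate by parts, and let $\epsilon\downarrow0$. The limit is permitted by the bounds $\int(q')^2/q\le1/\tau$ and $\int j^2/q\le\mathbb Eb(t)^2$.

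The Gaussian entropy bound gives $\mathcal H(t)-\mathcal H(0)\le\mathbb Em(t)^2/(2\tau)$. Hence $\bar{\mathbb E}\mathcal H'\le\lambda_n\bar{\mathbb E}m^2/(2\tau)\to0$. With $\mathcal I=\bar{\mathbb E}\sigma(Y)^2$, identity (8.6) yields
$$
\tfrac12\mathcal I\le\bar{\mathbb E}[b\,\sigma(Y)]+o(1).\tag{8.7}
$$

We now use that $b=\Gamma(t,u)-\mu u$ is a function of $(t,u)$. Let $f$ be this function truncated to $[-r,r]$, with $t$ suppressed from the notation. Then
$$\|b-f(u)\|_{4/3}\le r^{-1/2}\|b\|_2^{3/2}.$$
Put $f_s(y)=\mathbb Ef(y+\sqrt sZ)$. Average $\sigma(Y)$ over $Z_1$, and apply Hölder's inequality and (8.2). This gives
$$
\bar{\mathbb E}[b\,\sigma(Y)]=\bar{\mathbb E}[f_w(m)\sigma(Y)]+O\big((r\tau)^{-1/2}\big)+o(1).\tag{8.8}
$$
Here and below, the constants in $O(\cdot)$ do not depend on $n$, $r$ or $\tau$.

Two integrations by parts, followed by (8.2) and (8.4), give
$$
\begin{aligned}
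\bar{\mathbb E}[f_{w-\tau}(Y)\sigma(Y)]&=-\bar{\mathbb E}f_w'(m)=-w^{-1/2}\,\bar{\mathbb E}\big[f(m+\sqrt wZ)Z\big]\\
&=K+O(r^{-1/2})+o(1).
\end{aligned}\tag{8.9}
$$
To compare (8.8) and (8.9), write $\sqrt wZ=\sqrt\tau Z_1+\sqrt{w-\tau}Z_2$. Given $(t,m)$, the variable $f_{w-\tau}(Y)$ is the conditional expectation of $f(m+\sqrt wZ)$ given $Z_1$, and its mean is $f_w(m)$. Expansion in Hermite polynomials gives
$$
\|f_{w-\tau}(Y)-f_w(m)\|_2^2\le\frac\tau w\,\bar{\mathbb E}f(m+\sqrt wZ)^2\le\frac\tau w\big(\|b\|_2^2+o(1)\big).
$$
Together with (8.7)–(8.9), this shows that
$$\tfrac12\mathcal I\le K+C\sqrt{\tau\mathcal I}+C(r\tau)^{-1/2}+o(1).$$

We have $C\sqrt{\tau\mathcal I}\le\frac12\sqrt\tau(\mathcal I+C^2)$. Also $\bar{\mathbb E}[Y\sigma(Y)]=-1$, so $\mathcal I\ge1/(\bar{\mathbb E}m^2+\tau)$. After enlarging $C$, we conclude that
$$
\liminf K\ge\frac{1-\sqrt\tau}{2(P+\tau)}-C\sqrt\tau-C(r\tau)^{-1/2}.
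$$
Let $r\to\infty$ and then $\tau\to0$. Since $K$ is bounded, this proves (8.5).

**Third step: conclusion.** Itô's formula gives $\lambda_n\bar{\mathbb E}m^2=1+2\bar{\mathbb E}[mb]$. Thus
$$
\bar{\mathbb E}[mb]\to-\tfrac12.\tag{8.10}
$$
By (8.4), $\bar{\mathbb E}u^2\to P+w$. Since $\gamma=b+\mu u$, relations (8.5) and (8.10) imply
$$
\liminf\big(-\bar{\mathbb E}[\gamma u]\big)\ge\frac12+\frac w{2P}-\mu(P+w)=(P+w)\Big(\frac1{2P}-\mu\Big).
$$
The Cauchy–Schwarz inequality gives (8.3). ∎

We can now state the converse to Theorem 7.1.

**Theorem 8.2.** *In the scalar setting of this section, the following hold for every $\beta\in(1/2,1)$.*

1. *For every $\mu>0$,*
$$\sup_{a\in\mathcal K_\beta,\ \lambda>0}\frac{V_{\rm ml}}{V}=1+\frac{\Pi^2}4.$$
*The right side tends to $5/4$ as $\mu\downarrow0$.*

2. *If $\theta>0$ and $\theta\ne1/2$, there are $\mu,\lambda>0$ and $a\in\mathcal K_\beta$ for which the feedback $\gamma=-\theta\Pi u$ costs more than $\frac54V$. For $\theta=1$, the ratio can exceed any number below $2$.*

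3. *Let $p\ge2$ be an integer, and replace $u^2$ in (1.2) by*
$$\ell_p(u)=\frac{u^{2p}}{(2p-1)!!\,p^p}.$$
*There are $\mu,\lambda>0$ and $a\in\mathcal K_\beta$ for which $V_{\rm ml}\ge p^{1/3}V/36$.*

*Proof.* We use the kernels $a_n$ and any sequence $\lambda_n\to0$. We first construct a comparison control that uses memory.

Let
$$dm_0=-(\Pi+\mu)m_0\,dt+dW,\qquad m_0(0)=0,\qquad\gamma=-\Pi m_0.$$
Then $\mathbb Em_0(t)^2\le P_*:=1/(2(\Pi+\mu))\le1/2$. By (8.1), $m-m_0=-\mu e^{-\mu\cdot}*\eta$. Hence
$$\|u\|_2\le\sqrt{P_*}+2\|\eta\|_2,\qquad\|\eta\|_2\le\sqrt w+\|\chi_n\|_{L^1}\|b\|_2.$$
These norms are finite by admissibility. For large $n$, the two inequalities bound them uniformly in $n$ and $\lambda\le1$.

Commuting the convolutions gives
$$\|m-m_0\|_2\le\|\chi_n\|_{L^1}\big(\|b\|_2+\sqrt{\mu/2}\big)\to0.$$
The estimates leading to (8.4) apply to this control. Uniformly in $\lambda\le1$, we obtain
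$$
\bar{\mathbb E}u^2\le P_*+w+o(1),\qquad\bar{\mathbb E}\gamma^2\le\Pi^2P_*.\tag{8.11}
$$
Since $(1+\Pi^2)P_*=\Pi$, the quadratic problem satisfies
$$
\limsup\lambda_nV\le\Pi+w.\tag{8.12}
$$

In the lower bounds below we may discard any subsequence along which the normalized memoryless costs tend to infinity. Proposition 8.1 then applies along subsequences.

*Proof of 1.* Here $\gamma^\circ=-\Pi u/2$. The state estimate in Theorem 7.1 thus gives $V_{\rm ml}\le(1+\Pi^2/4)V$.

For the reverse bound, take $w=\Pi+\Pi^3/2$. Proposition 8.1, applied to nearly optimal memoryless controls, gives $\liminf\lambda_nV_{\rm ml}\ge\inf_{P>0}\Phi(P)$, where
$$
\Phi(P)=P+w+\frac{(1/2-\mu P)_+^2}{P}+w\Big(\frac1{2P}-\mu\Big)_+^2.
$$
This function is convex. At $P=\Pi$ we have $1/(2P)-\mu=\Pi/2$, and
$$\Phi'(\Pi)=1+\frac{\Pi^2}4-\frac{\Pi+w}{2\Pi}=0.$$
Its minimum is therefore $\Phi(\Pi)=(\Pi+w)(1+\Pi^2/4)$. Comparison with (8.12) proves 1.

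*Proof of 2.* For $\gamma=-\theta\Pi u$, relations (8.4) and (8.10) force $P=1/(2(\theta\Pi+\mu))$. By (8.12), the lower limit of the cost ratio is at least
$$
(1+\theta^2\Pi^2)\,\frac{w+1/(2(\theta\Pi+\mu))}{w+\Pi}.
$$
Let $\mu\downarrow0$. As $w\to\infty$, this expression tends to $1+\theta^2$, which exceeds $5/4$ when $\theta>1/2$ and equals $2$ when $\theta=1$. As $w\downarrow0$, it tends to $(1+\theta^2)/(2\theta)$, which exceeds $5/4$ when $\theta<1/2$.

*Proof of 3.* Take $w=p$ and $\mu=p^{-1/3}/4$. Under the comparison control, $u$ is the convolution of $dW$ with a deterministic function. Thus $u(t)$ is centered Gaussian with nondecreasing variance. Letting $\lambda\downarrow0$ in (8.11) bounds this variance by $p+\frac12+o(1)$ for all $t$. Therefore
$$\limsup\lambda_nV\le\Big(1+\frac1{2p}\Big)^p+\frac12<2.2.$$

Now consider memoryless controls with bounded normalized cost. Both $u$ and $\zeta$ are bounded in $L^4$, and $\|m-(u-\zeta)\|_2\to0$. Hence $m^2$ is uniformly integrable. Along a subsequence, $m$ converges in law to a variable $m_\infty$ with $\mathbb Em_\infty^2=P$. By (8.2), $u$ converges in law to $m_\infty+\sqrt pZ$, with $Z$ independent of $m_\infty$.

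The binomial formula gives $\mathbb E\ell_p(y+\sqrt pZ)\ge1+y^2$ for every real $y$. Fatou's lemma and (8.3) bound the limiting cost from below by
$$P+p\Big(\frac1{2P}-\mu\Big)_+^2.$$
This is at least $p^{1/3}$ when $P\ge p^{1/3}$, and at least $p^{1/3}/16$ otherwise. Since $16\cdot2.2<36$, assertion 3 follows for large $n$. ∎

## References

[1] E. Abi Jaber, E. Miller, H. Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, *Ann. Appl. Probab.* 31 (2021).

[2] G. Bolli, F. de Feo, Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators, arXiv:2602.17578.

[3] S. Bonaccorsi, F. Confortola, E. Mastrogiacomo, Optimal control for stochastic Volterra equations with completely monotone kernels, *SIAM J. Control Optim.* 50 (2012).

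[4] F. Confortola, E. Mastrogiacomo, Feedback optimal control for stochastic Volterra equations with completely monotone kernels, arXiv:1112.3818.

[5] A. B. Duncan, T. Lelièvre, G. A. Pavliotis, Variance reduction using nonreversible Langevin samplers, *J. Stat. Phys.* 163 (2016).

[6] I. Gözel, Learning suffers more than the policy class under partial observability: a closed-form analysis, arXiv:2608.07228.

[7] R. E. Kalman, When is a linear control system optimal?, *J. Basic Eng.* 86 (1964).

[8] J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

[9] W. S. Levine, M. Athans, On the determination of the optimal constant output feedback gains for linear multivariable systems, *IEEE Trans. Automat. Control* 15 (1970).

[10] E. Mastrogiacomo, Infinite horizon stochastic optimal control for Volterra equations with completely monotone kernels, arXiv:1401.5484.

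[11] R. Pates, C. Bergeling, A. Rantzer, On the optimal control of relaxation systems, arXiv:1909.07219.

[12] M. G. Safonov, M. Athans, Gain and phase margin for multiloop LQG regulators, *IEEE Trans. Automat. Control* 22 (1977).

[13] R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[14] M. M. Seron, J. H. Braslavsky, G. C. Goodwin, *Fundamental Limitations in Filtering and Control*, Springer, 1997.

[15] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. Control* 2 (1959).

[16] J. C. Willems, Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates, *Arch. Rational Mech. Anal.* 45 (1972).
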